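# Optimality of iterated ELBO maximization for model selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selecting a model with the Evidence Lower Bound (ELBO) is known to give an oracle inequality for the Rényi loss of order $\alpha$. The approximation term in that inequality is a Kullback–Leibler divergence, which an arbitrarily small contamination can make infinite. We apply the same criterion repeatedly, mixing each selected fit into the previous ones with a fixed weight. The Kullback–Leibler divergence can then be replaced by the Rényi divergence of order $1/(1+\alpha)$, with the same leading constant up to a factor $1+\delta$, a remainder of the same order, and exponential deviation bounds. No condition is placed on the models, the priors or the variational families. We prove that no estimator can improve on the order $1/(1+\alpha)$ or on the leading constant. In particular, the best constant in an oracle inequality for the squared Hellinger distance is $2$. We apply the result to probabilistic PCA with arbitrary data.

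## 1. Introduction

Variational inference replaces a posterior distribution by the maximizer of the ELBO over a tractable family, and the value of the maximum is commonly used to compare models (Blei et al., 2017). Chérief-Abdellatif (2019) justified this practice for tempered likelihoods, in the line of Zhang (2006) and Alquier and Ridgway (2020). His oracle inequality holds for any countable collection of models. It bounds a Rényi risk by a Kullback–Leibler approximation error plus a complexity term.

Several extensions have followed. Zhang and Gao (2020) and Ohn and Lin (2024) treat the untempered ELBO under testing conditions. Khribch and Alquier (2025) remove a logarithmic factor by localization. McLatchie et al. (2026) obtain a bound of the same type for mixture likelihoods. In these works the approximation error is measured by the Kullback–Leibler divergence or by a larger one. A model that fits all but a tiny fraction of the data may therefore be of no use in the bound.

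Oracle inequalities with the Hellinger distance on both sides are available for procedures built on robust tests. These include T-estimators (Birgé, 2006), $\rho$-estimators (Baraud et al., 2017), $\rho$-posteriors (Baraud and Birgé, 2020), and the variational $\rho$-posteriors of Khribch and Alquier (2026), which is the closest work to ours. These procedures replace the likelihood by a minimax criterion, and their leading constants are not claimed to be optimal. For the total variation distance, Bousquet et al. (2019) found the best possible constant. To our knowledge, it had not been determined for the Hellinger and Rényi losses, even for finitely many candidate distributions.

In this paper we determine that constant, and we show that ELBO maximizations alone suffice to reach it. We use the greedy mixture scheme of Li and Barron (2000) with a constant step, each new component being chosen by the penalized ELBO. The resulting inequality has a Rényi divergence of order $1/(1+\alpha)$ where Chérief-Abdellatif (2019) has the Kullback–Leibler divergence. For the squared Hellinger distance it gives the constant $2+\delta$, for any $\delta>0$. We also prove matching lower bounds for all estimators.

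Section 2 defines the procedure. Section 3 states the upper and lower bounds, and Section 4 treats probabilistic Principal Component Analysis (PCA). The proofs are in the appendices.

## 2. Framework

We observe i.i.d. variables $X_1,\dots,X_n$ whose distribution $P^0$ has a density $p^0$ with respect to a $\sigma$-finite measure $\mu$. For each $K\ge1$ we are given:

- a model $\mathcal M_K=\{P_\theta:\theta\in\Theta_K\}$, with finite, jointly measurable densities $p_\theta$ and a standard Borel parameter set;
- a prior $\Pi_K$ and a weight $\pi_K$, with $\sum_K\pi_K=1$;
- a variational family $\mathcal F_K$ of distributions on $\Theta_K$.

Let $\pi=\sum_K\pi_K\Pi_K$ on the disjoint union of the $\Theta_K$. The complexity of $\rho\in\mathcal F_K$ is
$$\mathcal C(\rho)=\mathrm{KL}(\rho,\pi)=\mathrm{KL}(\rho,\Pi_K)+\log(1/\pi_K).$$
We write $\mathcal F$ for the set of elements of $\bigcup_K\mathcal F_K$ with finite complexity, and we suppose that it is not empty.

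For $a\in(0,1)$ and a distribution $Q$ with density $q$, put
$$A_a(Q)=\int q^a(p^0)^{1-a}\,d\mu,\qquad H_a(Q)=\frac{1-A_a(Q)}{a}.$$
The Rényi divergences between $Q$ and $P^0$ are
$$D_a(Q,P^0)=\frac{\log A_a(Q)}{a-1},\qquad D_{1-a}(P^0,Q)=-\frac{\log A_a(Q)}{a}.$$
Thus $H_a$ is a bounded version of the Rényi divergence. The squared Hellinger distance is $h^2(Q,P^0)=H_{1/2}(Q)/2$. We always have
$$H_a(Q)\le D_{1-a}(P^0,Q)\le \mathrm{KL}(P^0,Q).\tag{2.1}$$

Let $\ell_n(q)=\sum_{i}\log q(X_i)$. The penalized ELBO criterion with temperature $\alpha\in(0,1)$ returns the maximizer $\hat\rho$ of $\alpha\int\ell_n(p_\theta)\rho(d\theta)-\mathcal C(\rho)$ over $\mathcal F$. The main inequality of Chérief-Abdellatif (2019), from which both of his general theorems follow, is
$$\mathbb E\int D_\alpha(P_\theta,P^0)\,\hat\rho(d\theta)\le\inf_{\rho\in\mathcal F}\left\{\frac{\alpha}{1-\alpha}\int\mathrm{KL}(P^0,P_\theta)\,\rho(d\theta)+\frac{\mathcal C(\rho)}{n(1-\alpha)}\right\}.\tag{2.2}$$

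We now define the **iterated ELBO criterion**. Fix a step $\eta\in(0,1)$, a temperature $\gamma\in(0,1/2]$ and a positive probability density $q_0$. For $t=1,\dots,T$:

1. Choose $\rho_t\in\mathcal F$ that maximizes, to within $1$,
$$\gamma\int\ell_n\big((1-\eta)q_{t-1}+\eta p_\theta\big)\,\rho(d\theta)-\mathcal C(\rho).\tag{2.3}$$
2. Draw $\theta_t\sim\rho_t$ and set $q_t=(1-\eta)q_{t-1}+\eta p_{\theta_t}$.

Step 1 is the usual penalized ELBO selection, applied to the models $\{(1-\eta)q_{t-1}+\eta p_\theta:\theta\in\Theta_K\}$. The choices are assumed measurable. We write $\mathbf E$ for the expectation over the draws, given the sample. The outputs are
$$\tilde\pi=\frac1T\sum_{t=1}^T\mathbf E\rho_t,\qquad \hat P=\int P_\theta\,\tilde\pi(d\theta).$$

The number of steps is determined by the data. Let $V\ge1$ be any number such that
$$\int\prod_{i=1}^n\max\left\{1,\frac{p_\theta(X_i)}{Vq_0(X_i)}\right\}\pi(d\theta)\le e.\tag{2.4}$$
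Such a $V$ exists almost surely (Appendix C). When the likelihood is bounded, any upper bound on the ratios $p_\theta(X_i)/q_0(X_i)$ will do. We take any $T\ge n(1+\log V)$ that is a multiple of a fixed integer $k$. We call $(\eta,\gamma,k)$ the *tuning*.

## 3. Optimality of the iterated ELBO criterion

We begin with the case where one model is close to the truth. Fix $\alpha\in(0,1)$.

**Assumption.** *There are $K_0$, $r_n$ and $\rho\in\mathcal F_{K_0}$ such that*
$$\int H_\alpha(P_\theta)\,\rho(d\theta)\le r_n\qquad\text{and}\qquad\mathrm{KL}(\rho,\Pi_{K_0})\le nr_n.\tag{3.1}$$

**Remark.** By (2.1), this is weaker than the prior mass condition of Chérief-Abdellatif (2019). It is too weak for a single ELBO maximization, for the same classical reason that the maximum likelihood estimator is not robust (see Birgé, 2006). Take two one-point models $P_1=\mathcal U[0,1]$ and $P_2=\mathcal U[0,2]$, and let $P^0=(1-1/n)P_1+(1/n)\,\mathcal U[1,2]$. Then (3.1) holds with $r_n=1/(\alpha n)$. Yet with probability at least $1-1/e$, some observation exceeds $1$ and $P_2$ is selected at every temperature.

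**Theorem 1.** *There are a tuning and a constant $C$, depending only on $\alpha$, with the following property. Under (3.1), for any $x>0$, with probability at least $1-e^{-x}$,*
$$\int H_\alpha(P_\theta)\,\tilde\pi(d\theta)\le C\left(r_n+\frac{\log(1/\pi_{K_0})+x+1}{n}\right).$$

Our main result makes no assumption of this kind, and it identifies the leading term. Write
$$\beta=\frac{\alpha}{1+\alpha},\qquad \varepsilon_n(\rho)=\frac{\mathrm{KL}(\rho,\Pi_K)+\log(1/\pi_K)+x+1}{n}\quad\text{for }\rho\in\mathcal F_K.$$

**Theorem 2.** *Let $\alpha,\delta\in(0,1)$ and $B\ge1$. There are a tuning and a constant $C$, depending only on $(\alpha,\delta,B)$, such that the following holds for all models, priors and variational families, every $P^0$, every $n$ and every $x>0$.*

*(i) With probability at least $1-e^{-x}$,*
$$H_\alpha(\hat P)\le\inf_{\rho\in\mathcal F}\left\{(1+\delta)\int H_\beta(P_\theta)\,\rho(d\theta)+C\varepsilon_n(\rho)\right\}.$$

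*(ii) Let $\rho\in\mathcal F$ satisfy $\int D_{1/(1+\alpha)}(P^0,P_\theta)\rho(d\theta)\le B$ and $C\varepsilon_n(\rho)\le1$. With probability at least $1-e^{-x}$,*
$$D_\alpha(\hat P,P^0)\le\frac{\alpha}{1-\alpha}\left\{(1+\delta)\int D_{\frac1{1+\alpha}}(P^0,P_\theta)\,\rho(d\theta)+C\varepsilon_n(\rho)\right\}.$$

Part (ii) has the form of (2.2), with a smaller divergence in the approximation term. The gain can be unbounded. If $P^0=(1-\epsilon)P_\theta+\epsilon R$, then $D_{1/(1+\alpha)}(P^0,P_\theta)\le-\alpha^{-1}\log(1-\epsilon)$ for every $R$, whereas $\mathrm{KL}(P^0,P_\theta)$ may be infinite. The deviation term $x/n$ requires no moment of the log-likelihood ratio.

The bound in (i) also holds for $\mathbf EH_\alpha(T^{-1}\sum_tP_{\theta_t})$, so one run of the procedure is enough.

Appendix A shows that $H_\beta\le H_\alpha/(1-\alpha)$. We can therefore put the same loss on both sides.

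**Corollary 3.** *For $\alpha,\delta\in(0,1)$, there are a tuning and a constant $C$, depending only on $(\alpha,\delta)$, such that with probability at least $1-e^{-x}$,*
$$H_\alpha(\hat P)\le\inf_{\rho\in\mathcal F}\left\{\Big(\frac1{1-\alpha}+\delta\Big)\int H_\alpha(P_\theta)\,\rho(d\theta)+C\varepsilon_n(\rho)\right\}.$$
*For $\alpha=1/2$, this gives*
$$h^2(\hat P,P^0)\le\inf_{\rho\in\mathcal F}\left\{(2+\delta)\int h^2(P_\theta,P^0)\,\rho(d\theta)+C\varepsilon_n(\rho)\right\}.$$

The order $1/(1+\alpha)$ has a simple origin. The maximizer $q$ of the expected log-likelihood over the convex hull of the models satisfies $\mathbb E[p_\theta(X_1)/q(X_1)]\le1$ for all $\theta$ (Li, 1999). The robustness of maximum likelihood over convex sets was observed by Baraud and Birgé (2018). Since $1/\beta=1+1/\alpha$, Hölder's inequality turns Li's inequality into $D_{1-\alpha}(P^0,Q)\le D_{1-\beta}(P^0,P_\theta)$.

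The difficulty is to obtain this from data while paying for the complexity of one model rather than that of the convex hull. The constant step makes this possible, because $q_t$ can be compared with a mixture of a bounded number of draws (Lemma 7). The resulting gain function $\log(1-\eta+\eta p/q)$ also appears in the Soft-Bayes algorithm of Orseau et al. (2017).

We now show that the leading terms cannot be improved. For $m\ge2$ and $K\le m$, let $I_K=[(K-1)/m,K/m)$. Let $\mathcal M_K=\{P_K\}$, where $P_K$ is uniform on $[0,1)\setminus I_K$, and let $\pi_K=1/m$. Put $l_m=\log\frac m{m-1}$.

**Theorem 4.** *Let $\alpha\in(0,1)$ and $n\ge1$, and let $\check P$ be any density estimator, possibly randomized.*

*(i) For every $\epsilon>0$ there are $P^0$ and $K$ such that, for all $s,a\in(0,1)$,*
$$D_s(P^0,P_K)=\frac{s}{1-s}\,l_m,\qquad H_a(P_K)\le\frac{1-a}{a}\,l_m,$$
*while*
$$\mathbb E\,D_\alpha(\check P,P^0)\ge\frac{l_m}{1-\alpha}-\epsilon,\qquad \mathbb E\,H_\alpha(\check P)\ge\frac1{\alpha m}-\epsilon.$$

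*(ii) For $m=2$, there are $P^0$ and $K$ with $D_{1/(1+\alpha)}(P^0,P_K)\le\alpha^{-1}\log2$ such that, with probability at least $1/4$,*
$$D_\alpha(\check P,P^0)\ge\frac\alpha{1-\alpha}\left\{D_{\frac1{1+\alpha}}(P^0,P_K)+\frac1{8\sqrt n}\right\}.$$

The bounds in (i) do not depend on $n$. Suppose an oracle inequality for $D_\alpha$ has approximation term $c\,D_s(P^0,P_\theta)$ and a vanishing remainder. Then
$$c\ge\frac{1-s}{s(1-\alpha)}.$$
With $c=\alpha/(1-\alpha)$, this forces $s\ge1/(1+\alpha)$. With $s=1/(1+\alpha)$, it forces $c\ge\alpha/(1-\alpha)$.

Since $ml_m\to1$ as $m\to\infty$, the constant $1$ in Theorem 2(i) and the constants $1/(1-\alpha)$ and $2$ in Corollary 3 are also optimal. Finally, part (ii) shows that Theorem 2(ii) cannot hold with $\delta=0$ for all $B$, whatever the estimator.

## 4. Application to probabilistic PCA

For $1\le K\le d$ and $\mathbf W\in\mathbb R^{d\times K}$, let $P_{\mathbf W}=\mathcal N(0,\mathbf W\mathbf W^T+\sigma^2\mathbf I_d)$ with $\sigma$ known. We use the same specification as Chérief-Abdellatif (2019). The weights are $\pi_K=1/d$, and the columns of $\mathbf W$ have independent $\mathcal N(0,s^2\mathbf I_d)$ priors. The family $\mathcal F_K$ consists of the distributions with independent Gaussian columns.

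**Corollary 5.** *Let $\delta\in(0,1)$. There are a tuning, depending only on $\delta$, and a constant $C=C(\delta,\sigma,s)$ with the following property. For every density $p^0$ on $\mathbb R^d$, every $n\ge2$ and every $x>0$, with probability at least $1-e^{-x}$,*
$$h^2(\hat P,P^0)\le\inf_{K\le d}\ \inf_{\mathbf W\in\mathbb R^{d\times K}}\left\{(2+\delta)\,h^2(P_{\mathbf W},P^0)+C\,\frac{dK\log n+\|\mathbf W\|_F^2+x}{n}\right\}.$$

Suppose that $P^0=(1-\epsilon)P_{\mathbf W_0}+\epsilon R$, where $\mathbf W_0$ has $K_0$ columns and bounded entries. The bound is then at most
$$(2+\delta)(1-\sqrt{1-\epsilon})+O\big((dK_0\log n+x)/n\big),$$
whatever the density of $R$. In contrast, the right-hand side of (2.2) is infinite for every $\epsilon>0$ when $R$ has no second moment.

If $q_0$ is a product of Cauchy densities, the bound $p_{\mathbf W}\le(2\pi\sigma^2)^{-d/2}$ shows that $T=O\big(nd\log(2+\max_i\|X_i\|)\big)$ steps suffice.

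## Discussion

Iterating the ELBO criterion makes it robust to contamination, gives exponential deviation bounds, and attains the best possible leading term. It keeps the generality of (2.2) with respect to models, priors and variational families.

There are costs. The procedure solves $T$ variational problems instead of one, and the remark in Section 3 shows that some change to the one-step rule is unavoidable. The optimal constant is obtained for the mixture $\hat P$. For a single draw from $\tilde\pi$, Theorem 1 gives only the rate. The tuning and the constant $C$ are constructed in the proofs, but we have not optimized them, and their best dependence on $\delta$ remains open.

## Appendix A. Connection between the divergences

For $a\in(0,1]$ and $v\ge0$, let $u_a(v)=(v^a-1)/a$. With $Z=q(X_1)/p^0(X_1)$, we have
$$\mathbb EZ\le1,\qquad A_a(Q)=\mathbb EZ^a,\qquad H_a(Q)=-\mathbb Eu_a(Z).$$
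The map $Q\mapsto A_a(Q)$ is concave. Inequality (2.1) follows from $1-A\le-\log A$ and Jensen's inequality.

Since $\alpha=(1-\alpha^2)\beta+\alpha^2$, Hölder's inequality gives
$$A_\alpha\le A_\beta^{1-\alpha^2}\le1-(1-\alpha^2)(1-A_\beta).$$
Hence
$$H_\beta\le\frac{H_\alpha}{1-\alpha}.\tag{A.1}$$
Corollary 3 follows from Theorem 2(i), applied with $(1-\alpha)\delta$ in place of $\delta$.

We record some elementary facts. The function $u_a$ is concave and increasing, with $u_a\ge-1/a$ and $|u_a(v)|\le|v-1|/a$. For $0<a<b\le1$, the difference $u_b-u_a$ is continuous, positive except at $1$, and increasing on $[1,\infty)$. Near $1$ it is equivalent to $(b-a)(v-1)^2/2$. So for each $M<\infty$ there are $c,c'>0$ with
$$c(v-1)^2\le u_b(v)-u_a(v)\le c'(v-1)^2\qquad\text{on }[0,M].\tag{A.2}$$
We also use $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, and we write $\log_+=\max(\log,0)$.

## Appendix B. Two deterministic lemmas

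Let $\psi_\eta(t)=\eta^{-1}\log(1-\eta+\eta t)$. The first lemma is a truncated, pointwise form of the Hölder argument of Section 3.

**Lemma 6.** *Let $\alpha,\delta\in(0,1)$. There are $a\in(0,\alpha)$, $L\ge1$, $\eta\in(0,1/2]$, $\lambda_0>0$ and a bounded continuous function $g$ such that, for all $s\ge0$ and $v>0$,*
$$g(s)\le\psi_\eta(s/v)+u_a(v\wedge L),\tag{B.1}$$
$$e^{-\lambda_0g(s)}\le1+\lambda_0\big\{-(1+\delta)u_\beta(s)+\delta(s-1)\big\}.\tag{B.2}$$

*Proof.* Put $\varphi=u_1-u_\beta\ge0$. The expression in braces in (B.2) equals $-u_\beta+\delta\varphi$. Choose $S\ge2$ such that $u_\beta\le\delta\varphi/2$ on $[S,\infty)$.

For $\tau\in(0,1)$, the ratio $(u_\beta-u_{\tau\beta})/\varphi$ extends continuously to $[0,S]$, and it decreases pointwise to $0$ as $\tau\uparrow1$. By Dini's theorem, we can fix $\tau<1$ for which it is at most $\delta/2$ on $[0,S]$. Set
$$a=\tau\alpha,\qquad b=\tau\beta,\qquad g(s)=u_b(s\wedge S).$$

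Then $-g\le-u_\beta+\delta\varphi/2$ everywhere. On $[0,S]$ this is the choice of $\tau$. Beyond $S$, the left side is negative and the right side is nonnegative.

By (A.2) and the monotonicity of $\varphi$ on $[1,\infty)$, there is $c_0$ with $g^2\le c_0\varphi$. Take $\lambda_0=\min\{1/\|g\|_\infty,\delta/(2c_0)\}$. Then (B.2) follows from $e^y\le1+y+y^2$ for $|y|\le1$.

We turn to (B.1). Choose $L$ with $u_a(L)\ge u_b(S)+1/a$. For $\eta\le1/2$ we have $\psi_\eta(t)\ge u_1(t)-\eta(t-1)^2$. So, by (A.2), we can fix $\eta$ such that $\psi_\eta\ge u_\tau$ on $[0,L]$. By monotonicity, $\psi_\eta(t)\ge u_\tau(t\wedge L)$ for all $t\ge0$.

Let $t=s/v$. Suppose first that $t\le L$ and $v\le L$. Since $1/b=1/\tau+1/a$, Young's inequality gives
$$u_\tau(t)+u_a(v)\ge u_b(tv)\ge g(s).$$
Otherwise, one of $u_\tau(t\wedge L)$ and $u_a(v\wedge L)$ is at least $u_a(L)$, and the other is at least $-1/a$. Their sum is then at least $u_b(S)\ge g(s)$. ∎

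The density $q_t$ depends on all past draws. The second lemma replaces it by functions of $k$ consecutive draws. The total error is independent of $T$, although the inputs are unbounded.

When $T$ is a multiple of $k$, the letter $J$ ranges over the $T/k$ consecutive blocks of length $k$ in $\{1,\dots,T\}$. We write $z_J=(z_t)_{t\in J}$, and $\bar z_J$ for the mean of these numbers.

**Lemma 7.** *Let $0<a<\alpha<1$, $L\ge1$ and $\eta\in(0,1)$. There are an integer $k$ and constants $\kappa\in(0,1/2]$, $\lambda_1\in(0,\alpha/2]$ and $C_*$ with the following property. Define*
$$U(z_J)=(1-\kappa)u_\alpha(\bar z_J)+\frac\kappa k\sum_{t\in J}u_\alpha(z_t),\qquad F_\lambda=\frac1\lambda\log(1+\lambda U).$$
*Let $0<\lambda\le\lambda_1$, let $T$ be a multiple of $k$, and let $v_0,z_1,\dots,z_T\ge0$. Then the sequence $v_t=(1-\eta)v_{t-1}+\eta z_t$ satisfies*
$$\sum_{t=0}^{T-1}u_a(v_t\wedge L)\le k\sum_JF_\lambda(z_J)+C_*(1+\log_+v_0).$$

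*Proof.* Fix $a<a_1<a_2<\alpha$.

*Step 1: large inputs.* The function $\omega(z)=(z\wedge L)^a/a$ is nondecreasing and subadditive, and
$$u_a((y+z)\wedge L)\le u_a(y)+\omega(z)\qquad\text{for }y,z\ge0.$$
At most $1+\eta^{-1}\log_+z$ integers $j\ge0$ satisfy $(1-\eta)^jz>1$. The remaining terms $\omega((1-\eta)^jz)$ are dominated by a geometric series. Hence there is $C_1=C_1(a,L,\eta)$ such that
$$\sum_{j\ge0}\omega\big((1-\eta)^jz\big)\le C_1(1+\log_+z)\qquad\text{for all }z\ge0.$$

Choose $\Lambda\ge1/\eta$ so large that
$$(u_{a_1}-u_a)(\eta\Lambda)\ge C_1(1+\log\Lambda)\qquad\text{and}\qquad\Lambda^\alpha\ge4C_1.\tag{B.3}$$
Put $w_t=z_t\wedge\Lambda$, $y_0=1$ and $y_t=(1-\eta)y_{t-1}+\eta w_t\in[0,\Lambda]$. Then
$$v_t\le y_t+(1-\eta)^tv_0+\sum_{j\le t:\,z_j>\Lambda}(1-\eta)^{t-j}z_j.$$
It follows that
$$\sum_{t=0}^{T-1}u_a(v_t\wedge L)\le\sum_{t=0}^{T-1}u_a(y_t)+C_1(1+\log_+v_0)+C_1\sum_{j<T:\,z_j>\Lambda}\Big(1+\log\Lambda+\log\frac{z_j}\Lambda\Big).$$
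If $z_j>\Lambda$, then $y_j\ge\eta\Lambda\ge1$, so $u_a(y_j)+C_1(1+\log\Lambda)\le u_{a_1}(y_j)$ by (B.3). Therefore
$$\sum_{t=0}^{T-1}u_a(v_t\wedge L)\le\sum_{t=0}^{T-1}u_{a_1}(y_t)+C_1\sum_{t=1}^T\log_+\frac{z_t}\Lambda+C_1(1+\log_+v_0).\tag{B.4}$$

*Step 2: passing to blocks.* Let $y_*\in(0,1)$ solve $u_{a_2}(y_*)=-1/\alpha$. Let $f$ equal $u_{a_2}$ on $[y_*,\infty)$, and equal the tangent to $u_{a_2}$ at $y_*$ on $[0,y_*]$. Then $f$ is concave, $f'(1)=1$, and $f'$ is Lipschitz with some constant $C_2$.

We have $u_{a_2}\le f\le u_\alpha$; on $[0,y_*]$, the upper bound holds because $f\le-1/\alpha$ there. By (A.2), there is $c>0$ such that $u_{a_1}(y)\le f(y)-c(y-1)^2$ on $[0,\Lambda]$.

For a block $J=\{j+1,\dots,j+k\}$, the recursion gives
$$\Delta_J:=\sum_{t\in J}(y_{t-1}-w_t)=\frac{y_j-y_{j+k}}\eta.$$
The tangent inequality for $f$ at $\bar w_J$ then yields
$$\sum_{t\in J}f(y_{t-1})\le kf(\bar w_J)+f'(\bar w_J)\Delta_J\le ku_\alpha(\bar w_J)+\Delta_J+C_2|\bar w_J-1|\,|\Delta_J|.$$
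The terms $\Delta_J$ telescope, and their sum is at most $1/\eta$.

Put $\Sigma=\sum_{t=0}^T(y_t-1)^2$ and $\sigma_J=k^{-1}\sum_{t\in J}(w_t-1)^2$. From the formula for $\Delta_J$ and the identity $\eta(w_t-1)=(y_t-1)-(1-\eta)(y_{t-1}-1)$, we get
$$\sum_J\Delta_J^2\le\frac{4\Sigma}{\eta^2},\qquad k\sum_J(\bar w_J-1)^2\le k\sum_J\sigma_J\le\frac{4\Sigma}{\eta^2}.$$
By the Cauchy–Schwarz inequality,
$$C_2\sum_J|\bar w_J-1|\,|\Delta_J|\le\frac{4C_2\Sigma}{\eta^2\sqrt k}.$$
Choose $k$ with $4C_2/(\eta^2\sqrt k)\le c/2$, and set $c_1=c\eta^2/8$. Since $(y_T-1)^2\le\Lambda^2$,
$$\begin{aligned}\sum_{t=0}^{T-1}u_{a_1}(y_t)&\le k\sum_Ju_\alpha(\bar w_J)-\frac c2\Sigma+\frac1\eta+c\Lambda^2\\&\le k\sum_J\big\{u_\alpha(\bar w_J)-c_1\sigma_J\big\}+\frac1\eta+c\Lambda^2.\end{aligned}\tag{B.5}$$

*Step 3: one block.* By (A.2), there is $C_3$ such that
$$u_\alpha(\bar w_J)-\frac1k\sum_{t\in J}u_\alpha(w_t)\le\frac1k\sum_{t\in J}(u_1-u_\alpha)(w_t)\le C_3\sigma_J.$$
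Set
$$\kappa=\min\Big\{\frac12,\frac{c_1}{2C_3}\Big\},\qquad\lambda_1=\min\Big\{\frac\alpha2,\frac{c_1\alpha^2}2,\frac{\alpha}{\Lambda^{\alpha}}\Big\}.$$
Then $U(w_J)\ge u_\alpha(\bar w_J)-c_1\sigma_J/2$. We also have $U(w_J)^2\le\sigma_J/\alpha^2$ and $-1/2\le\lambda U(w_J)\le1$. Hence
$$F_\lambda(w_J)\ge U(w_J)-\lambda U(w_J)^2\ge u_\alpha(\bar w_J)-c_1\sigma_J.\tag{B.6}$$

Now let $\xi=(\bar z_J-\bar w_J)/\Lambda\ge0$. Since $u_\alpha$ is increasing and concave, and $\bar w_J\le\Lambda$,
$$U(z_J)-U(w_J)\ge\tfrac12\big\{u_\alpha(\Lambda+\Lambda\xi)-u_\alpha(\Lambda)\big\}=\frac{\Lambda^\alpha}{2\alpha}\big\{(1+\xi)^\alpha-1\big\}.$$
We use $1+\lambda U(w_J)\le2$, and then $\log(1+py)\ge p\log(1+y)$ for $p\in[0,1]$ and $y\ge0$. This gives
$$F_\lambda(z_J)-F_\lambda(w_J)\ge\frac1\lambda\log\Big(1+\frac{\lambda\Lambda^\alpha}{4\alpha}\big\{(1+\xi)^\alpha-1\big\}\Big)\ge\frac{\Lambda^\alpha}4\log(1+\xi).$$
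By Jensen's inequality, $\log(1+\xi)\ge k^{-1}\sum_{t\in J}\log_+(z_t/\Lambda)$. With (B.3) and (B.6), we obtain
$$kF_\lambda(z_J)\ge k\big\{u_\alpha(\bar w_J)-c_1\sigma_J\big\}+C_1\sum_{t\in J}\log_+\frac{z_t}\Lambda.$$
Sum over $J$ and combine with (B.4) and (B.5). The lemma follows with $C_*=C_1+1/\eta+c\Lambda^2$. ∎

## Appendix C. Proof of Theorems 1 and 2

We use the Donsker–Varadhan inequality (Catoni, 2007, Lemma 1.1.3). For probability measures $\nu,\nu_0$ and a measurable function $\phi$ bounded from below, it states that
$$\int\phi\,d\nu\le\mathrm{KL}(\nu,\nu_0)+\log\int e^\phi\,d\nu_0.\tag{C.1}$$

**Tuning.** Apply Lemma 6 with $\delta'=\delta e^{-B}/(4B)$ in place of $\delta$. This gives $a,L,\eta,\lambda_0$ and $g$. Lemma 7 then gives $k,\kappa,\lambda_1$ and $C_*$. Set
$$\gamma=\min\Big\{\frac12,\frac{\lambda_1}{2\eta k}\Big\},\qquad\lambda=2\gamma\eta k\le\lambda_1.$$

Fix a nonrandom $\rho\in\mathcal F$ and a scale $\zeta\in(0,1]$. Put
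$$z_\theta=\frac{p_\theta}{\zeta p^0},\qquad v_t=\frac{q_t}{\zeta p^0}.$$
These ratios are almost surely finite at the observations, and $v_t=(1-\eta)v_{t-1}+\eta z_{\theta_t}$.

**Step 0: the procedure is well defined.** The integral $\int\prod_i(1+p_\theta(X_i)/p^0(X_i))\,\pi(d\theta)$ has expectation at most $2^n$, so it is almost surely finite. The integral in (2.4) is then finite for $V=1$. By dominated convergence it tends to $1$ as $V\to\infty$, so a suitable $V$ exists.

Let $G(\theta)=\sum_i\log_+\big(p_\theta(X_i)/(Vq_0(X_i))\big)$. By (2.4) and (C.1),
$$\int G\,d\rho'\le\mathcal C(\rho')+1\qquad\text{for every }\rho'\in\mathcal F.\tag{C.2}$$
Consider the gain
$$\ell_n\big((1-\eta)q_{t-1}+\eta p_\theta\big)-\ell_n(q_{t-1})=\eta\sum_i\psi_\eta\Big(\frac{z_\theta(X_i)}{v_{t-1}(X_i)}\Big).$$
Since $q_{t-1}\ge(1-\eta)^Tq_0$, it lies between $n\log(1-\eta)$ and $G(\theta)+n\log V-nT\log(1-\eta)$.

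By (C.2) and $\gamma\le1/2$, the supremum of (2.3) is finite. Comparing $\rho_t$ with $\rho$ shows, moreover, that $\mathcal C(\rho_t)$ is bounded uniformly in the past draws. So
$$\mathcal K=\sum_{t=1}^T\mathbf E\,\mathcal C(\rho_t)$$
is finite, and each $\ell_n(q_t)$ is $\mathbf E$-integrable.

**Step 1: the gains telescope.** Compare $\rho_t$ with $\rho$ in (2.3), subtract $\gamma\ell_n(q_{t-1})$ from both sides, take $\mathbf E$, and sum over $t$. With
$$\Psi=\sum_{i=1}^n\sum_{t=1}^T\mathbf E\int\psi_\eta\Big(\frac{z_\theta(X_i)}{v_{t-1}(X_i)}\Big)\rho(d\theta),$$
we get
$$\gamma\eta\Psi-T\mathcal C(\rho)\le\gamma\,\mathbf E[\ell_n(q_T)-\ell_n(q_0)]-\mathcal K+T.$$

Since $q_T\le\max\{q_0,p_{\theta_1},\dots,p_{\theta_T}\}$, we have
$$\ell_n(q_T)-\ell_n(q_0)\le n\log V+\sum_tG(\theta_t).$$
By (C.2) and the choice of $T$, the $\mathbf E$-expectation of the right side is at most $\mathcal K+2T$. Thus
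$$\gamma\eta\Psi+\mathcal K/2\le T\big(\mathcal C(\rho)+2\big).\tag{C.3}$$

**Step 2: applying the lemmas.** For $\boldsymbol\theta=(\theta^1,\dots,\theta^k)$, write $z_{\boldsymbol\theta}=(z_{\theta^1},\dots,z_{\theta^k})$. Apply (B.1) and Lemma 7 at each observation:
$$\begin{aligned}\Psi\ge{}&T\sum_i\int g(z_\theta(X_i))\,\rho(d\theta)-k\sum_J\sum_i\mathbf EF_\lambda(z_{\theta_J}(X_i))\\&-C_*\sum_i\big(1+\log_+v_0(X_i)\big).\end{aligned}\tag{C.4}$$

**Step 3: deviations.** Define the nonrandom quantities
$$\bar U(\boldsymbol\theta)=\mathbb E\,U(z_{\boldsymbol\theta}(X_1)),$$
$$b_\zeta=\int\mathbb E\big[-(1+\delta')u_\beta(z_\theta(X_1))+\delta'(z_\theta(X_1)-1)\big]\rho(d\theta).$$
Let $x'=x+\log3$. By Markov's inequality, each of the following events has probability at least $1-e^{-x'}$:
$$\int\exp\Big\{\lambda\sum_iF_\lambda(z_{\boldsymbol\theta}(X_i))-n\lambda\bar U(\boldsymbol\theta)\Big\}\pi^{\otimes k}(d\boldsymbol\theta)\le e^{x'},\tag{C.5}$$
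$$-\sum_i\int g(z_\theta(X_i))\,\rho(d\theta)\le nb_\zeta+x'/\lambda_0,\tag{C.6}$$
$$\sum_i\log_+v_0(X_i)\le n\log(2/\zeta)+x'.\tag{C.7}$$

For (C.5), the integrand has expectation $(1+\lambda\bar U)^ne^{-n\lambda\bar U}\le1$. For (C.6), Jensen's inequality and (B.2) give
$$\mathbb E\exp\Big\{-\lambda_0\int g(z_\theta(X_1))\,\rho(d\theta)\Big\}\le1+\lambda_0b_\zeta\le e^{\lambda_0b_\zeta}.$$
For (C.7), we use $\mathbb E\max\{1,v_0(X_1)\}\le2/\zeta$.

These events involve neither $T$ nor the draws. We work on their intersection, which has probability at least $1-e^{-x}$.

Let $\nu_J$ be the law of $\theta_J$ given the sample. Condition on the draws that precede the block. Convexity of KL and the chain rule then give
$$\mathrm{KL}(\nu_J,\pi^{\otimes k})\le\sum_{t\in J}\mathbf E\,\mathcal C(\rho_t).$$
Put $\mathcal U=(k/T)\sum_J\mathbf E\,\bar U(\theta_J)$. Applying (C.1) and (C.5) to each $\nu_J$ and summing, we obtain
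$$k\sum_J\sum_i\mathbf EF_\lambda(z_{\theta_J}(X_i))\le nT\,\mathcal U+\frac k\lambda\mathcal K+\frac{Tx'}\lambda.\tag{C.8}$$

Insert (C.6), (C.7) and (C.8) in (C.4), and insert the result in (C.3). The terms in $\mathcal K$ cancel, because $\gamma\eta k/\lambda=1/2$. Dividing by $\gamma\eta nT$ gives
$$-\mathcal U\le b_\zeta+\frac{\mathcal C(\rho)+2}{\gamma\eta n}+\frac{x'}{n}\Big(\frac1{\lambda_0}+\frac1\lambda\Big)+\frac{C_*}T\Big(1+\log\frac2\zeta+\frac{x'}n\Big).$$
As $T\ge n$, there is $C_0=C_0(\alpha,\delta,B)$ such that
$$-\mathcal U\le b_\zeta+C_0\big(1+\log(1/\zeta)\big)\varepsilon_n(\rho).\tag{C.9}$$
On the other hand, the definition of $U$ and the concavity of $A_\alpha$ give
$$1+\alpha\,\mathcal U\le\zeta^{-\alpha}\Big\{(1-\kappa)A_\alpha(\hat P)+\kappa\int A_\alpha(P_\theta)\,\tilde\pi(d\theta)\Big\}\le\zeta^{-\alpha}A_\alpha(\hat P).\tag{C.10}$$

**Proof of Theorem 2(i).** Take $\zeta=1$. Since $\mathbb Ez_\theta(X_1)\le1$, we have $b_1\le(1+\delta)\int H_\beta(P_\theta)\rho(d\theta)$. By (C.10), $H_\alpha(\hat P)\le-\mathcal U$. So (C.9) gives the bound for the fixed $\rho$.

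The infimum in the theorem is nonrandom. Choose $\rho$ within $1/n$ of it, and absorb the $1/n$ in the constant. The same concavity argument gives $\mathbf EH_\alpha(T^{-1}\sum_tP_{\theta_t})\le-\mathcal U$, which proves the claim about a single run. ∎

**Proof of Theorem 1.** Take $\delta=1/2$, $B=1$, $\zeta=1$, and the distribution $\rho$ of (3.1). The first inequality in (C.10) gives
$$\kappa\int H_\alpha(P_\theta)\,\tilde\pi(d\theta)\le-\mathcal U.$$
By (A.1), $b_1\le2r_n/(1-\alpha)$. The result follows from (C.9). ∎

**Proof of Theorem 2(ii).** Let $D=\int D_{1-\beta}(P^0,P_\theta)\rho(d\theta)\le B$, and take $\zeta=e^{-D}$. By Jensen's inequality, $\int A_\beta(P_\theta)\rho(d\theta)\ge\zeta^\beta$. This says that $\int\mathbb Eu_\beta(z_\theta(X_1))\rho(d\theta)\ge0$. Also, $\mathbb Ez_\theta(X_1)\le e^D$. Hence
$$b_\zeta\le\delta'(e^D-1)\le\frac{\delta D}{4B}.$$

Take $C\ge4C_0(1+B)$, and put $R=\delta D/(4B)+C\varepsilon_n(\rho)/4$. By hypothesis, $R\le1/2$. Inequalities (C.9) and (C.10) give $A_\alpha(\hat P)\ge e^{-\alpha D}(1-\alpha R)$. Since $-\log(1-y)\le2y$ on $[0,1/2]$,
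$$D_\alpha(\hat P,P^0)\le\frac\alpha{1-\alpha}(D+2R)\le\frac\alpha{1-\alpha}\big\{(1+\delta)D+C\varepsilon_n(\rho)\big\}.\qquad∎$$

## Appendix D. Proof of Theorem 4

We hide part of $P^0$ on a small random set. This birthday-paradox device is also used by Bousquet et al. (2019).

Fix $K$, a weight $w\in(0,1)$, and integers $M$ and $N$. Cut $I_K$ into $M$ equal cells, and cut each cell into $N$ equal pieces. Pick one piece in each cell, uniformly and independently, and let $S$ be their union. Define
$$P_S=wP_K+(1-w)\,\mathcal U(S),\qquad R_{K,w}=wP_K+(1-w)\,\mathcal U(I_K).$$
When $P^0=P_S$, we have $A_a(P_K)=w^{1-a}$ for all $a\in(0,1)$. Therefore
$$D_s(P^0,P_K)=\frac s{1-s}\log\frac1w,\qquad H_a(P_K)\le\frac{1-a}a\log\frac1w.\tag{D.1}$$

Draw $S$, and then draw the sample from $P_S$. The marginal law of the sample coincides with $R_{K,w}^{\otimes n}$ on the event that no cell contains two observations. The total variation distance between the two laws is thus at most $n^2/M$.

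Let $S'$ be the part of $S$ lying in cells that contain an observation, so that $P_S(S')\le n/M$. Hölder's inequality on each of $I_K^c$, $S'$ and $S\setminus S'$ gives
$$A_\alpha(\check P)\le\check P(I_K^c)^\alpha w^{1-\alpha}+\Xi,\qquad\Xi=(n/M)^{1-\alpha}+\check P(S\setminus S')^\alpha.\tag{D.2}$$
Given the sample and $\check P$, the pieces chosen in the unvisited cells are still uniform. Hence $\mathbb E\check P(S\setminus S')\le1/N$, and $\mathbb E\,\Xi\to0$ as $M,N\to\infty$.

*Part (i).* Take $w=1-1/m$. Then $R_{K,w}$ is the uniform distribution on $[0,1)$ for every $K$. Choose $K$ such that $\check P(I_K^c)$ has expectation at most $w$ under a uniform sample.

By (D.2), Jensen's inequality and the total variation bound, the average over $S$ of $\mathbb EA_\alpha(\check P)$ is at most $w+o(1)$ as $M,N\to\infty$. Some $S$ therefore satisfies the same bound. For $P^0=P_S$, we get
$$\mathbb EH_\alpha(\check P)\ge\frac{1-w}{\alpha}-o(1),\qquad\mathbb ED_\alpha(\check P,P^0)\ge-\frac{\log\mathbb EA_\alpha(\check P)}{1-\alpha}\ge\frac{l_m}{1-\alpha}-o(1).$$
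Together with (D.1), this proves (i).

*Part (ii).* Take $m=2$, $\xi=1/(4\sqrt n)$ and $w=(1+\xi)/2$. Choose $K$ such that the event $\{\check P(I_K^c)\le1/2\}$ has probability at least $1/2$ under a uniform sample.

We have $\mathrm{KL}(R_{K,w},\mathcal U[0,1))\le\xi^2$. By Pinsker's inequality, the event has probability at least $1/2-\sqrt{n\xi^2/2}>0.3$ under $R_{K,w}^{\otimes n}$. On this event, (D.2) reads
$$A_\alpha(\check P)\le w(1+\xi)^{-\alpha}+\Xi.$$
Now $\log(1+\xi)>\xi/2$, and $\Xi\to0$ in probability. So, for $M$ and $N$ large, there is a set $S$ for which $A_\alpha(\check P)\le we^{-\alpha\xi/2}$ with probability at least $1/4$ under $P^0=P_S$. Taking logarithms and using (D.1) with $s=1/(1+\alpha)$ proves (ii). ∎

## Appendix E. Proof of Corollary 5

Fix $K$ and $\mathbf W_*\in\mathbb R^{d\times K}$. Let $\rho\in\mathcal F_K$ have independent Gaussian entries of variance $1/n$, centred at $\mathbf W_*$. Then
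$$\mathcal C(\rho)=\frac{\|\mathbf W_*\|_F^2}{2s^2}+\frac{dK}2\Big(\frac1{ns^2}-1+\log(ns^2)\Big)+\log d.$$

The distribution $P_{\mathbf W}$ is the mixture of $\mathcal N(\mathbf WZ,\sigma^2\mathbf I_d)$ over $Z\sim\mathcal N(0,\mathbf I_K)$. By the joint convexity of KL,
$$2h^2(P_{\mathbf W},P_{\mathbf W_*})\le\mathrm{KL}(P_{\mathbf W},P_{\mathbf W_*})\le\frac{\|\mathbf W-\mathbf W_*\|_F^2}{2\sigma^2}.$$
The triangle inequality for $h$ then gives
$$\int h^2(P_{\mathbf W},P^0)\,\rho(d\mathbf W)\le\Big(1+\frac\delta4\Big)h^2(P_{\mathbf W_*},P^0)+\Big(1+\frac4\delta\Big)\frac{dK}{4\sigma^2n}.$$
Apply Corollary 3 with $\alpha=1/2$ and with $\delta/4$ in place of $\delta$. Since $(2+\delta/4)(1+\delta/4)\le2+\delta$, taking the infimum over $K$ and $\mathbf W_*$ completes the proof. ∎
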